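\documentclass[a4paper,final]{siamltex}
\usepack{amsmath,amssymb}
\newtheorem{Prop}[theorem]{Proposition}
\newtheorem{Cor}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\id}{id}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A closed formula for a geometric mean\\ of any number of matrices of bounded size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric mean of two positive definite matrices is given by a formula, while the standard geometric means of more matrices are defined by limits or by nonlinear equations. It is shown that this difference can be removed once a bound on the size is fixed. For every $m$ and $d$ there is a finite formula, made of sums, products, inverses, exponentials and logarithms, which satisfies exactly the ten Ando--Li--Mathias properties on all $m$-tuples of positive definite matrices of size at most $d$. No assumption is made on the conditioning of the matrices. The formula depends on $m$ and $d$, and it is too long for practical use.
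\end{abstract}

\section{Introduction}\label{sec:intro}

The geometric mean of $m$ positive numbers is as explicit as that of two. For the set $\PP_n$ of $n\times n$ Hermitian positive definite matrices the two cases look very different. The geometric mean of $A,B\in\PP_n$ is the point $A\#B=A\#_{1/2}B$ of the geodesic
\[
 A\#_tB=A(A^{-1}B)^t=A\exp(t\log(A^{-1}B)),\qquad 0\le t\le 1.
\]
Iannazzo \cite{ian} compares the algorithms for this mean, and the most accurate in his tests is a direct one, which evaluates the formula through a Schur decomposition. The means of three or more matrices which he reviews \cite[Sec.~7.3]{ian} require infinitely many such evaluations. It is natural to ask whether finitely many matrix functions could be enough.

Following Ando, Li and Mathias \cite{alm}, a function $G:\PP_n^m\to\PP_n$ is a {\em geometric mean} if it has the ten properties below. Here $A=(A_1,\ldots,A_m)$, and operations and inequalities on tuples are understood componentwise.
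\begin{enumerate}
\item[P1.] $G(A)=(A_1\cdots A_m)^{1/m}$ if the $A_i$ commute.
\item[P2.] $G(a_1A_1,\ldots,a_mA_m)=(a_1\cdots a_m)^{1/m}G(A)$ for $a_i>0$.
\item[P3.] $G$ is invariant under the permutations of its arguments.
\item[P4.] $G$ is monotone: $A\le A'$ implies $G(A)\le G(A')$.
\item[P5.] $G$ is continuous along decreasing sequences which converge in $\PP_n^m$.
\item[P6.] $G$ is congruence invariant: $G(S^*AS)=S^*G(A)S$ for invertible $S$.
\item[P7.] $G$ is jointly concave.
\item[P8.] $G(A^{-1})=G(A)^{-1}$.
\item[P9.] $\det G(A)=(\det A_1\cdots\det A_m)^{1/m}$.
\item[P10.] $\bigl(\frac1m\sum_iA_i^{-1}\bigr)^{-1}\le G(A)\le\frac1m\sum_iA_i$.
\end{enumerate}

For $m\ge3$ there are many geometric means. The one of \cite{alm} and the one of Bini, Meini and Poloni \cite{bmp} are defined by nested limits. The Karcher mean \cite{moakher,bh}, whose monotonicity was proved by Lawson and Lim \cite{ll}, is the solution of $\sum_i\log(X^{-1}A_i)=0$.

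As far as we know, every explicit expression in the literature lacks at least one property. The inductive mean \cite{st} and the means of Hansen \cite{hansen} are not permutation invariant, and the log-Euclidean mean \cite{afpa} is neither monotone nor congruence invariant. The closest work is that of Poloni \cite{poloni}, who asks whether the limit process can be avoided by composing means of fewer matrices. He reduces the case $m=4$ to $m=3$. He also shows that for $m\ge5$ the simplicity of the alternating group prevents one from deducing P3 formally from the symmetries of the building blocks.

We allow the usual operations of matrix analysis. A {\em closed formula} is a finite list of instructions, fixed in advance. Each instruction produces a matrix from the data and the previous results by a linear combination with rational coefficients, a product, an inversion, an exponential, or the principal logarithm of a matrix with positive eigenvalues. There are no tests, no limits and no operations on single entries.

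\begin{theorem}\label{thm:main}
For every $m\ge2$ and $d\ge1$ there exists a closed formula $G$ in $m$ variables, depending on $m$ and $d$, which satisfies {\rm P1--P10} on the whole of $\PP_n^m$ for every $n\le d$.
\end{theorem}

For instance, for each $m$ a single formula gives a geometric mean of any $m$ diffusion tensors, which have size $3$. Theorem \ref{thm:main} is an existence result. The construction handles $m!$ matrices at a time and we do not estimate its length. We do not claim that the same formula works for all sizes.

The proof starts from the $m!$ inductive means of the data, one for each ordering. They have to be merged into one matrix in a symmetric and monotone way, without changing their common determinant. This is done in two stages.

The first stage brings the $m!$ matrices within any prescribed distance of each other, in a number of steps {\em which does not depend on the data} (Theorem \ref{thm:spread}). A contraction is not enough for this, since the initial distances are unbounded. We use a generalization of the arithmetic-harmonic step of \cite[Sec.~5.1]{ian}, which is symmetric up to a bounded error except near certain hypersurfaces. The dimension of the family of configurations which survive such a step decreases, so after finitely many steps none is left.

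The second stage is local. We show that finitely many steps of the usual fixed point iteration for the Karcher mean already give an exactly monotone function of matrices of a given size which are close enough to each other (Theorem \ref{thm:local}).

The paper is organized as follows. Section \ref{sec:prop} collects some elementary facts. The new averaging step is introduced in Section \ref{sec:piv} and iterated in Section \ref{sec:red}. Section \ref{sec:local} deals with the Karcher iteration. The formula is assembled in Section \ref{sec:formula}, and Section \ref{sec:concl} contains the conclusions.

We denote by $\|\cdot\|$ the spectral norm and by $\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|$ the Thompson distance. This is the least $\delta$ such that $e^{-\delta}A\le B\le e^\delta A$, and it is invariant under congruence. The {\em spread} of a tuple $B$ is $\max_{i,j}\delta(B_i,B_j)$. For the basic properties of $A\#_tB$ and of Schur complements we refer to \cite{bhatia}.

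\section{Some properties of averages}\label{sec:prop}

A closed formula is real analytic where it is defined, and it acts block by block on direct sums. We call {\em average} of $N$ matrices a closed formula $\Phi:\PP_n^N\to\PP_n$ which, for every $n$, satisfies P4, P6, P9 and $\Phi(X,\ldots,X)=X$. An average of several averages of the same $N$ matrices is again an average.

A monotone and congruence invariant function $F$ is positively homogeneous, and hence {\em nonexpansive}:
\[
 \delta(F(B),F(B'))\le\max_i\delta(B_i,B_i').
\]

The {\em inductive mean} \cite{st} is $\Ind(B_1,\ldots,B_N)=S_N$, where $S_1=B_1$ and $S_j=S_{j-1}\#_{1/j}B_j$. It is an average and it satisfies also P1 and P2. From P2 and P4 we get
\begin{equation}\label{eq:ind}
 \delta(\Ind(B),\Ind(B'))\le\frac1N\sum_i\delta(B_i,B_i').
\end{equation}

From now on $\Gamma$ is the symmetric group on $m$ letters and $N=m!$. We fix an ordering of $\Gamma$, so that $N$-tuples can be indexed by $\Gamma$. For $\sigma\in\Gamma$ we put $B^\sigma=(B_{\sigma\pi})_{\pi\in\Gamma}$. An average $\Phi$ of $N$ matrices defines the {\em round}
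\[
 \widehat\Phi:\PP_n^N\to\PP_n^N,\qquad \widehat\Phi(B)=(\Phi(B^\sigma))_{\sigma\in\Gamma}.
\]
Since $(B^\sigma)^\pi=B^{\sigma\pi}$, we have
\begin{equation}\label{eq:equiv}
 \widehat\Phi(B^\sigma)=\widehat\Phi(B)^\sigma .
\end{equation}
Equivariant maps of this kind are the basis of the limit constructions in \cite{alm,bmp,poloni}.

\begin{lemma}\label{lem:contr}
The round defined by $\Ind$ multiplies the spread by a factor not larger than $1-1/N$.
\end{lemma}
\begin{proof}
Let $B$ have spread $\rho$ and let $B'$ be its image. Comparing with constant tuples in \eqref{eq:ind} gives first $\delta(B'_\sigma,B_i)\le(1-1/N)\rho$ for each $i$, and then $\delta(B'_\sigma,B'_\pi)\le\frac1N\sum_i\delta(B'_\sigma,B_i)\le(1-1/N)\rho$.
\end{proof}

\section{An average based on block pivots}\label{sec:piv}

The arithmetic and the harmonic mean of $A$ and $B$ are the two pivots of block Gaussian elimination on
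\[
 \frac12\begin{bmatrix}A+B&A-B\\A-B&A+B\end{bmatrix},
\]
which is orthogonally similar to $A\oplus B$. We extend this remark to more matrices, each repeated many times.

In this section and in the next one the size $n$ is fixed. We set
\[
 b=n!,\qquad s=bNn,\qquad M=bsN,
\]
and for $B\in\PP_n^N$ we write $\mathbf B=\bigoplus_{i=1}^N I_{bs}\otimes B_i$. Given a real orthogonal matrix $Q\in SO(M)$, consider $(Q\otimes I)^T\mathbf B(Q\otimes I)$ as an $M\times M$ block matrix. Its blocks are linear combinations of the $B_i$. Let $D_1,\ldots,D_M\in\PP_n$ be its block pivots, and define
\[
 p_k(Q,B)=\det D_1\cdots\det D_k,\qquad \Phi_Q(B)=\Ind(D_1,\ldots,D_M).
\]
Thus $p_k$ is the leading principal minor of order $kn$, and $p_0=1$.

The pivots are Schur complements, so they are monotone and congruence invariant functions of $B$. They are all equal to $X$ if all the $B_i$ are equal to $X$, and $p_M=\prod_i(\det B_i)^{bs}$. Hence $\Phi_Q$ is an average whenever $Q$ has rational entries.

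We measure how unlucky the choice of $Q$ is for the tuple $B$ by the {\em defect}
\[
 \tau(Q,B)=\max_{1\le k\le M}\ \max_{Q'\in SO(M)}\ \log\frac{p_k(Q',B)}{p_k(Q,B)} .
\]
It is nonnegative and it does not change under a congruence of $B$. We will show that it controls the lack of symmetry of $\Phi_Q$.

We need the following result. It combines the degree bound of Derksen and Makam \cite{dm} with the description of the null cone of matrix semi-invariants \cite{king,bd}.

\begin{theorem}\label{thm:dm}
Let $\mathcal B$ be a linear space of complex $s\times s$ matrices such that $\dim\mathcal BW\ge\dim W$ for every subspace $W$, where $\mathcal BW$ is the span of the images of $W$. Then $\C^{s\times s}\otimes\mathcal B$ contains a nonsingular matrix.
\end{theorem}

\begin{Cor}\label{cor:dm}
Let $1\le a\le bN$ be an integer, and let $T_1,\ldots,T_N\in\C^{n\times n}$ satisfy $b\sum_i\dim T_iE\ge a\dim E$ for every subspace $E\subseteq\C^n$. Put $\mathbf T=\bigoplus_iI_{bs}\otimes T_i$. Then $\mathbf T(U\otimes I)$ is injective for some real $M\times as$ matrix $U$ with orthonormal columns.
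\end{Cor}
\begin{proof}
Consider the $s\times an$ matrices obtained by stacking $V_1\otimes T_1,\ldots,V_N\otimes T_N$, with $V_i\in\C^{b\times a}$. Given $W\subseteq\C^a\otimes\C^n$, let $E$ be the least subspace with $W\subseteq\C^a\otimes E$. The images of $W$ span $\bigoplus_i\C^b\otimes T_iE$, whose dimension is at least $a\dim E\ge\dim W$. By appending $s-an$ arbitrary columns we get a space to which Theorem \ref{thm:dm} applies.

Dropping the appended columns, we find $U_i\in\C^{bs\times as}$ such that the stack of the $U_i\otimes T_i$ is injective. Injectivity is the nonvanishing of a minor, so the $U_i$ can be taken real. It remains to stack the $U_i$ and to orthonormalize the columns.
\end{proof}

The next proof uses a scaling of the kind introduced by Kempf and Ness, in the form familiar from \cite{king,gurvits}.

\begin{Prop}\label{prop:piv}
There is a constant $C$, depending only on $N$ and $n$, with the following property. For every $B\in\PP_n^N$ there exists $X\in\PP_n$ such that
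\[
 \delta(\Phi_Q(B^\sigma),X)\le n\,\tau(Q,B^\sigma)+C\qquad\mbox{for all }Q\in SO(M),\ \sigma\in\Gamma .
\]
\end{Prop}
\begin{proof}
For $a=1,\ldots,bN$ let $\theta=(a-\frac12)/(bN)$. The function
\[
 X\mapsto\sum_i\log\det(X+B_i)-N(1-\theta)\log\det X
\]
tends to $+\infty$ when an eigenvalue of $X$ tends to $0$ or to $\infty$. Let $X_a$ be a point of minimum. The function does not depend on the order of the $B_i$, so we can use the same $X_a$ for all the tuples $B^\sigma$. We prove that
\begin{equation}\label{eq:piv}
 \delta(D_k,X_a)\le n\,\tau(Q,B)+C,\qquad (a-1)s<k\le as .
\end{equation}
The statement then follows by nonexpansiveness, where $X$ is the inductive mean of the matrices $X_a$, each repeated $s$ times.

By a congruence we may assume $X_a=I$. Put $T_i=B_i(I+B_i)^{-1}$. The stationarity condition $\sum_i(I+B_i)^{-1}=N(1-\theta)I$ shows that $T=(T_i)$ belongs to the compact set
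\[
 \mathcal K=\Bigl\{T\ :\ 0\le T_i\le I,\quad b\sum_iT_i=(a-\tfrac12)I\Bigr\}.
\]
For $(a-1)s\le k\le as$ split $Q=[U\ U']$, where $U$ has $k$ columns. For any $T\in\mathcal K$ define
\[
 q_k(Q,T)=\bigl|\det\bigl[\,\mathbf T(U\otimes I)\ \ (I-\mathbf T)(U'\otimes I)\,\bigr]\bigr| .
\]
If $T$ comes from $B$, the matrix in brackets is $(I+\mathbf B)^{-1}[\mathbf B(U\otimes I)\ \ U'\otimes I]$. Multiplying the second factor on the left by $(Q\otimes I)^T$ makes it block triangular, and so
\[
 q_k=p_k/\det(I+\mathbf B).
\]

We claim that $\max_Qq_k(Q,T)>0$ for every $T\in\mathcal K$. Let $E\neq0$ be a subspace of $\C^n$ with orthogonal projector $P$. Since $\dim T_iE\ge\mathrm{trace}(PT_iP)$, the number $b\sum_i\dim T_iE/\dim E$ is at least $a-\frac12$. It is an integer because $b=n!$, so it is at least $a$. In the same way, the corresponding number for the matrices $I-T_i$ is at least $bN-a+1$.

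By Corollary \ref{cor:dm}, each of the matrices $\mathbf T(U\otimes I)$ and $(I-\mathbf T)(U'\otimes I)$ is injective for some $Q$. As $SO(M)$ is a connected analytic manifold, both are injective for a common $Q$. For this $Q$, suppose that $\mathbf Tx+(I-\mathbf T)y=0$, with $x$ and $y$ in the ranges of $U\otimes I$ and $U'\otimes I$. With $z=x-y$ we have $x=(I-\mathbf T)z$ and $y=-\mathbf Tz$. From $x^*y=0$ and $\mathbf T(I-\mathbf T)\ge0$ we get $\mathbf T(I-\mathbf T)z=0$. This means $\mathbf Tx=0$ and $(I-\mathbf T)y=0$, so $x=y=0$ and the claim follows.

By compactness, $\max_Qq_k\ge c>0$ on $\mathcal K$. Hence for our $Q$ and $B$ we have $q_k\ge\eta:=ce^{-\tau(Q,B)}$ for $(a-1)s\le k\le as$.

Every principal minor of a matrix unitarily similar to $\mathbf B$ is at most $\det(I+\mathbf B)$. This applies to $p_{k-1}$, and to $p_{k-1}\,x^*D_kx$ for a unit vector $x$. Therefore, for $(a-1)s<k\le as$,
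\[
 \|D_k\|\le1/q_{k-1}\le1/\eta,\qquad \det D_k=q_k/q_{k-1}\ge\eta .
\]
The eigenvalues of $D_k$ thus lie in $[\eta^n,\eta^{-1}]$, which proves \eqref{eq:piv}.
\end{proof}

\section{Reduction of the spread}\label{sec:red}

In this section we prove the following result.

\begin{theorem}\label{thm:spread}
For every $m\ge2$, $n\ge1$ and $\varepsilon>0$ there is a composition $\Psi$ of finitely many rounds such that $\Psi(B)$ has spread at most $\varepsilon$ for every $B\in\PP_n^N$.
\end{theorem}

\subsection{Frames and moduli}

For an invertible matrix $g$, the {\em frame}, and a positive vector $\lambda$, the {\em weights}, we write $[g,\lambda]=g^*\mathrm{diag}(\lambda)g$. A tuple of frames $g=(g_1,\ldots,g_N)$ {\em represents $B$ within $C$} if there are an invertible $S$ and weights $\lambda_i$ such that $\delta(S^*B_iS,[g_i,\lambda_i])\le C$ for all $i$.

We say that a set $\mathcal S\subseteq\PP_n^N$ {\em has at most $p$ moduli} if there are a constant $C$ and a complex algebraic set $\mathcal V\subseteq(\C^{n\times n})^N$ of dimension at most $p$ such that each $B\in\mathcal S$ is represented within $C$ by a point of $\mathcal V$. The weights are not counted. The whole of $\PP_n^N$ has at most $Nn^2$ moduli.

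A rational map will be given by quotients of polynomials. Its degree is the largest degree of these polynomials, and it is defined where the denominators do not vanish. The first lemma says that, up to a bounded error, our operations act rationally on the frames.

\begin{lemma}\label{lem:rat}
Let $F(B)$ be obtained from $B_1,\ldots,B_N$ by at most $K$ operations, each of which is either $\#_t$, with $0\le t\le1$, or a pivot as in Section {\rm\ref{sec:piv}}. There are a constant $C$ and finitely many rational maps, of degree bounded in terms of $K$, $N$ and $n$ only, with the following property. Whenever $B_i=[g_i,\lambda_i]$, one of these maps $r$ is defined at $g$, the matrix $r(g)$ is invertible, and $\delta(F(B),[r(g),\lambda'])\le C$ for some weights $\lambda'$.
\end{lemma}
\begin{proof}
The operations are nonexpansive, so it is enough to consider one of them. We write $P\asymp P'$ if $\delta(P,P')$ is bounded in terms of $N$ and $n$.

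We use the following remark. Given a positive definite sum $\sum_j\mu_jv_jv_j^*$ with $\mu_j>0$, select among the vectors $\sqrt{\mu_j}\,v_j$ a basis of maximal volume. By Cramer's rule the other vectors have coordinates of modulus at most $1$ in this basis. So the sum is $\asymp$ the sum of the selected terms.

Consider the pivot $D_k$ and let $U$ be made of the first $k$ columns of $Q$. By the remark, $(U\otimes I)^T\mathbf B(U\otimes I)\asymp[h,\mu]$, where $h$ consists of $kn$ rows of $(\bigoplus_iI_{bs}\otimes g_i)(U\otimes I)$. The trailing diagonal block of the inverse gives $D_k^{-1}\asymp\sum_j\mu_j^{-1}v_jv_j^*$, where $v_j$ is made of the last $n$ entries of the $j$th column of $h^{-1}$. By the remark again, $D_k^{-1}\asymp V\mathrm{diag}(\mu')V^*$, where $V$ consists of $n$ of the vectors $v_j$. We can take $r(g)=V^{-1}$.

Consider now $B_1\#_tB_2$. Put $\Lambda_i=\mathrm{diag}(\lambda_i)$ and $F_i=\Lambda_i^{1/2}g_i$. Apply Gaussian elimination with complete pivoting to $F_2F_1^{-1}$. After reordering the rows of the two frames together with their weights, we get $F_2F_1^{-1}=L\Sigma U$. Here $\Sigma$ is diagonal, and $L$, $U$ are unit triangular with entries of modulus at most $1$, so they are bounded together with their inverses. With $H=UF_1$ we have $B_1\asymp H^*H$ and $B_2\asymp H^*|\Sigma|^2H$, whence $B_1\#_tB_2\asymp H^*|\Sigma|^{2t}H$. Finally, $H=\Lambda_1^{1/2}U_0g_1$, where $U_0$ is the unit upper triangular factor of $g_2g_1^{-1}$. We can take $r(g)=U_0g_1$.

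In both cases the weights affect $r$ only through a choice among finitely many index sets or orderings.
\end{proof}

The second lemma says that the frames of a tuple of spread $\rho$ are needed only to a precision exponential in $\rho$, if they are written in suitable coordinates.

\begin{lemma}\label{lem:prec}
There are $c>0$ and finitely many pairs of rational maps $y:(\C^{n\times n})^N\to\C^q$ and $\gamma:\C^q\to(\C^{n\times n})^N$, with $q\le Nn^2$, depending only on $N$ and $n$, with the following property. If $B=([g_i,\lambda_i])_i$ has spread at most $\rho$, then for one of the pairs $y$ is defined at $g$, $\|y(g)\|_\infty\le1$, and $\gamma(z)$ is defined and represents $B$ within $1$ whenever
\[
 \|z-y(g)\|_\infty\le c\,e^{-(n+1)\rho}.
\]
\end{lemma}
\begin{proof}
With $F_i$ as above, $B$ is congruent to the tuple $(W_i^*W_i)$, where $W_i=F_iF_1^{-1}$ and $\|W_i^{\pm1}\|\le e^{\rho/2}$. Let $\kappa=e^{-\rho/2}/(4n)$. If each entry of $W_i$ is changed by at most $\kappa$, the length of $W_ix$ changes by a factor between $3/4$ and $5/4$, so $W_i^*W_i$ moves by a distance less than $1$.

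Stack the $W_i$ and replace by zero the entries of modulus less than $\kappa$, getting an $Nn\times n$ matrix $W$. Choose a spanning forest in the bipartite graph of its nonzero entries. We can write $W=\Delta_1V\Delta_2$, where $\Delta_1,\Delta_2$ are diagonal and invertible and the entries of $V$ on the forest are $1$.

Any other nonzero entry of $V$ is an alternating product of entries of $W$ along a cycle of length at most $2n$. So its modulus lies between $(4ne^\rho)^{-n}$ and $(4ne^\rho)^n$. Such a product is not changed by row and column scalings. Hence it equals the same product of entries of the matrices $g_ig_1^{-1}$, and it is a rational function of $g$.

Let $y(g)$ list the nonzero entries of $V$, each replaced by its reciprocal if its modulus exceeds $1$. Let $\gamma$ be the map which rebuilds $V$ from this list. With $c=\frac12(4n)^{-n-1}$, the nonzero entries of $\gamma(z)$ have relative error at most $e^{-\rho}/(4n)$ with respect to those of $V$. So each entry of $\Delta_1\gamma(z)\Delta_2$ differs by at most $\kappa$ from that of the original stack. The factor $\Delta_1$ is absorbed in the weights and $\Delta_2$ in the congruence.
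\end{proof}

\subsection{The reduction step}

We use two results of effective algebraic geometry.
\begin{enumerate}
\item[(E1)] Let $\mathcal V_0$ be an irreducible variety and let $r$ be a rational map to $\C^q$ of degree at most $D$, defined somewhere on $\mathcal V_0$. Then the Zariski closure of $r(\mathcal V_0)$ is the zero set of polynomials whose degrees are bounded in terms of $\mathcal V_0$, $q$ and $D$. This is a consequence of the B\'ezout inequality \cite{heintz}.
\item[(E2)] Let $P_1,\ldots,P_k$ be polynomials of degree at most $D$ in $q\ge2$ complex variables, with nonempty zero set $\mathcal Z$. Then on each compact set $\mathrm{dist}(x,\mathcal Z)\le C\max_i|P_i(x)|^{1/L}$, where $L$ depends only on $q$ and $D$. This is the \L ojasiewicz inequality of Ji, Koll\'ar and Shiffman \cite{jks}.
\end{enumerate}

\begin{Prop}\label{prop:red}
Let $\mathcal S\subseteq\PP_n^N$ have at most $p$ moduli. There are an integer $R$ and rational matrices $Q_1,\ldots,Q_R\in SO(M)$ such that, for $\Phi=\Ind(\Phi_{Q_1},\ldots,\Phi_{Q_R})$, the set $\widehat\Phi(\mathcal S)$ has at most $p-1$ moduli if $p\ge1$, and has bounded spread if $p=0$.
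\end{Prop}
\begin{proof}
Rounds are nonexpansive and commute with congruences. So we may assume that $\mathcal S$ consists of tuples $B=([g_i,\lambda_i])_i$ with $g\in\mathcal V$, where $\dim\mathcal V\le p$. The symbols $C_R$ and $c_R$ denote positive constants which may depend on $R$ and on the $Q_j$, but not on $B$.

{\em Step 1: the defect in terms of the frames.} By the Cauchy--Binet formula, $p_k(Q,B^\sigma)$ is a sum of terms $\mu_\iota|f_\iota(g)(Q)|^2$. Here $\mu_\iota>0$ is a product of weights, $f_\iota(g)(Q)$ is a maximal minor of $(\bigoplus_\pi I_{bs}\otimes g_{\sigma\pi})(U\otimes I)$, and $U$ is made of the first $k$ columns of $Q$. Let $\mathcal I$ be the finite set which indexes all these minors, for all $k$ and $\sigma$.

Each $f_\iota$ is a polynomial map from $\mathcal V$ to a finite dimensional space $\mathcal F$ of complex polynomial functions on $SO(M)$. We give $\mathcal F$ the maximum norm and set
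\[
 \eta(g,Q)=\min\Bigl\{\frac{|f_\iota(g)(Q)|}{\|f_\iota(g)\|}\ :\ \iota\in\mathcal I,\ f_\iota(g)\ne0\Bigr\}.
\]
A termwise comparison gives $p_k(Q,B^\sigma)\ge\eta(g,Q)^2p_k(Q',B^\sigma)$ for every $Q'$. Therefore
\begin{equation}\label{eq:eta}
 \eta(g,Q)\le e^{-\tau(Q,B^\sigma)/2}\qquad\mbox{for all }\sigma\in\Gamma.
\end{equation}

{\em Step 2: choice of the matrices $Q_j$.} Let $\mathcal W_\iota$ be the Zariski closure, in the projective space of $\mathcal F$, of the set of the nonzero $f_\iota(g)$ with $g\in\mathcal V$. Its dimension is at most $p$. We choose an infinite sequence $Q_1,Q_2,\ldots$ of rational matrices in $SO(M)$ such that, for every $\iota$:
\begin{enumerate}
\item[(a)] for each finite set $J$ of indices, $\{f\in\mathcal W_\iota: f(Q_j)=0\mbox{ for }j\in J\}$ has dimension at most $p-|J|$, and it is empty if $|J|>p$;
\item[(b)] if $f_\iota$ is not identically zero on an irreducible component of $\mathcal V$, then none of the functions $g\mapsto f_\iota(g)(Q_j)$ is identically zero on that component.
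\end{enumerate}
To choose the next matrix, take one point on each irreducible component of each set already constructed in (a), and one nonzero $f_\iota(g)$ for each component in (b). It suffices that these finitely many nonzero functions do not vanish at the new matrix. This condition defines a dense open subset of $SO(M)$, and rational matrices are dense in $SO(M)$ by the Cayley transform.

Fix $R$. By (a) and the compactness of $\mathcal W_\iota$, each $f\in\mathcal W_\iota$ satisfies $|f(Q_j)|\ge c_R\|f\|$ for all but at most $p$ indices $j\le R$. Given $B$, call $j$ {\em good} if $\eta(g,Q_j)\ge c_R$, and {\em bad} otherwise. The number of bad indices is at most $\beta=p|\mathcal I|$, which does not depend on $R$.

Put $Y_{\sigma,j}=\Phi_{Q_j}(B^\sigma)$ and $B'=\widehat\Phi(B)$, and let $X$ be given by Proposition \ref{prop:piv}. By \eqref{eq:eta},
\begin{equation}\label{eq:good}
 \delta(Y_{\sigma,j},X)\le C_R\qquad\mbox{for every $\sigma$ and every good $j$.}
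\end{equation}
If $p=0$ there are no bad indices, and the statement holds with $R=1$.

Let now $p\ge1$ and $R>\beta$, and let $\tau$ be the maximum of $\tau(Q_j,B^\sigma)$ over $j\le R$ and $\sigma\in\Gamma$. From \eqref{eq:ind}, \eqref{eq:good} and Proposition \ref{prop:piv} we obtain
\begin{equation}\label{eq:small}
 \delta(B'_\sigma,X)\le\frac{\beta n}R\,\tau+C_R .
\end{equation}

{\em Step 3: the new frames have degree independent of $R$.} Fix one matrix $Y=Y_{\sigma_0,j_0}$ with $j_0$ good. In $B'_\sigma=\Ind(Y_{\sigma,1},\ldots,Y_{\sigma,R})$, replace by $Y$ all the arguments with a good index. By \eqref{eq:good} the result moves by at most $C_R$. Since
\[
 (S\#_tY)\#_{t'}Y=S\#_{t+t'-tt'}Y,
\]
a run of consecutive good indices now amounts to a single operation. So the modified matrix is obtained from $Y$ and at most $\beta$ other matrices $Y_{\sigma,j}$ by at most $2\beta+1$ operations $\#_t$. The number of operations needed to get it from $B$ is thus bounded independently of $R$.

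By Lemma \ref{lem:rat}, $\delta(B'_\sigma,[g'_\sigma,\lambda'_\sigma])\le C_R$, where $g'$ is a rational function of $g$. By \eqref{eq:small}, the tuple $([g'_\sigma,\lambda'_\sigma])_\sigma$ has spread at most $2\beta n\tau/R+C_R$. We apply Lemma \ref{lem:prec} to it and compose the two rational maps. We get rational maps $y$ and $\gamma$, with $y$ defined at $g$ and $\|y(g)\|_\infty\le1$, such that
\begin{equation}\label{eq:tol}
 \gamma(z)\mbox{ represents $B'$ within $C_R$}\quad\mbox{if}\quad\|z-y(g)\|_\infty\le c_R\,e^{-2\beta n(n+1)\tau/R}.
\end{equation}
For fixed $R$ only finitely many pairs $(y,\gamma)$ occur. The degree of $y$ is bounded independently of $R$.

{\em Step 4: the new frames are close to a smaller variety.} By \eqref{eq:eta} there are $j\le R$ and $\iota$ such that $f_\iota(g)\ne0$ and $|f_\iota(g)(Q_j)|\le e^{-\tau/2}\|f_\iota(g)\|$. Fix a basis of $\mathcal F$, and let $f^\alpha_\iota(g)$ be a coordinate of $f_\iota(g)$ of largest modulus. The rational function $\xi=f_\iota(\cdot)(Q_j)/f^\alpha_\iota(\cdot)$ is defined at $g$, and $|\xi(g)|\le Ce^{-\tau/2}$.

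Let $\mathcal V_0$ be an irreducible component of $\mathcal V$ through $g$. Let $\mathcal Y\subseteq\C^{q+1}$ be the Zariski closure of the image of $\mathcal V_0$ under $(y,\xi)$. It is irreducible, of dimension at most $p$, and by (b) the last coordinate does not vanish identically on it. Hence
\[
 \mathcal Z=\{z\in\C^q:(z,0)\in\mathcal Y\}
\]
has dimension at most $p-1$. For fixed $R$ only finitely many sets $\mathcal Y$ occur.

The point $(y(g),\xi(g))\in\mathcal Y$ lies in a fixed compact set. If $\mathcal Z$ is empty, then $|\xi(g)|\ge c_R$, and so $\tau\le C_R$. Otherwise we apply (E2) to the last coordinate together with the equations of $\mathcal Y$ given by (E1). We find $z\in\mathcal Z$ with
\begin{equation}\label{eq:loj}
 \|z-y(g)\|_\infty\le C_R\,e^{-\tau/(2L)},
\end{equation}
where, by Step 3, {\em $L$ does not depend on $R$}.

{\em Step 5: choice of $R$.} Take $R>4\beta n(n+1)L$, where we may assume $L\ge1$. Comparing \eqref{eq:tol} and \eqref{eq:loj}, we find $\tau_0$ such that, if $\tau\ge\tau_0$, the tuple $B'$ is represented within $C_R$ by a point of $\gamma(\mathcal Z)$. If $\tau<\tau_0$, then by \eqref{eq:small} it is represented within a constant by $(I,\ldots,I)$. The union of this point and of the Zariski closures of the finitely many sets $\gamma(\mathcal Z)$ has dimension at most $p-1$.
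\end{proof}

{\em Proof of Theorem {\rm\ref{thm:spread}}.} Start from $\mathcal S=\PP_n^N$ and apply Proposition \ref{prop:red} for $p=Nn^2,\ldots,1,0$. After these $Nn^2+1$ rounds the spread is bounded by a constant which does not depend on $B$. By Lemma \ref{lem:contr}, a fixed number of further rounds makes it at most $\varepsilon$. \endproof

\section{The Karcher iteration for nearby matrices}\label{sec:local}

The usual fixed point iteration for the Karcher mean of $B\in\PP_n^N$ (see \cite{pfa}) is
\begin{equation}\label{eq:karcher}
 K_0=\frac1N\sum_iB_i,\qquad K_{r+1}=K_r\exp\Bigl(\frac1N\sum_i\log(K_r^{-1}B_i)\Bigr),\qquad r=0,1,\ldots
\end{equation}
Writing the step as $K_r^{1/2}\exp\bigl(\frac1N\sum_i\log(K_r^{-1/2}B_iK_r^{-1/2})\bigr)K_r^{1/2}$, we see that the iterates are positive definite. For $r\ge1$, the closed formula $K_r(B)$ satisfies P3, P6, P9 and $K_r(X,\ldots,X)=X$. The difficulty is the monotonicity, which a function does not inherit by being close to a monotone one.

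\begin{theorem}\label{thm:local}
For every $N\ge2$ and $n\ge1$ there are $r\ge1$ and $\varepsilon>0$ with the following property. At each $B\in\PP_n^N$ of spread at most $\varepsilon$, the derivative of $K_r$ with respect to each $B_i$ maps positive semidefinite matrices to positive semidefinite matrices.
\end{theorem}

We work at the points $B_j=e^{Z_j}$, where the $Z_j$ are Hermitian and $\sum_jZ_j=0$. We use the words $u$ in the $N-1$ free letters $Z_1,\ldots,Z_{N-1}$, including the empty word. The length of $u$ is $|u|$ and its reverse is $u^*$.

The formula $K_r$ is a convergent noncommutative power series in the $B_j-I$. So, for small $Z$, its derivative with respect to $B_i$ in the direction $H$ has the form
\begin{equation}\label{eq:der}
 \sum_{u,v}c_{uv}\,u(Z)^*H\,v(Z),\qquad |c_{uv}|\le C_1^{|u|+|v|+1},
\end{equation}
where $c_{uv}$ and $C_1$ depend on $N$, $r$ and $i$.

\begin{lemma}\label{lem:gram}
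If $\ell\ge1$ and $r\ge2\ell+1$, then the matrix $(c_{uv})_{|u|,|v|\le\ell}$ is positive definite.
\end{lemma}
\begin{proof}
Expand the right-hand side of \eqref{eq:karcher} in $K_r-I$ and the $B_j-I$. The linear part does not contain $K_r-I$. So if two formal series with constant term $I$ agree up to degree $k$, their images agree up to degree $k+1$. It follows that there is a unique formal series $K$ with constant term $I$ such that $\sum_j\log(K^{-1}B_j)=0$, and that $K_r$ agrees with $K$ up to degree $r$. We may therefore compute the required coefficients from $K$.

For $B_j=e^{Z_j}$ we have $K=I$, by uniqueness. Let $\ad Z$ be the map $Y\mapsto ZY-YZ$. The derivative of the logarithm at $e^Z$ in the direction $Ye^Z$ is $\frac{\ad Z}{e^{\ad Z}-1}Y$. Moreover $\frac x{e^x-1}=\frac x2\coth\frac x2-\frac x2$ and $\sum_j\ad Z_j=0$. Differentiating the equation for $K$, we find that its derivative with respect to $B_i$ is $\frac1N\mathcal L^{-1}\mathcal D$, where
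\[
 \mathcal L=\frac1N\sum_{j=1}^N\frac{\ad Z_j}2\coth\frac{\ad Z_j}2,\qquad
 \mathcal D[H]=\int_0^\infty(B_i+tI)^{-1}H(B_i+tI)^{-1}dt .
\]

Let $\mathcal A$ be the finite dimensional algebra of noncommutative polynomials in $Z_1,\ldots,Z_{N-1}$, modulo the words longer than $\ell$. We truncate each formal map $H\mapsto\sum c_{uv}u^*Hv$ to $|u|,|v|\le\ell$, which is compatible with composition. For $a=\sum a_uu\in\mathcal A$, let $\langle a\rangle$ be the map $H\mapsto a^*Ha$, whose matrix is $(\bar a_ua_v)$.

The maps with a positive semidefinite matrix are the finite sums $\sum_k\langle a_k\rangle$. They form a closed cone $\mathcal C$, which is closed under composition since $\langle a\rangle\langle a'\rangle=\langle a'a\rangle$. We call {\em span} of such a map the linear span of the $a_k$, that is, the row space of its matrix. The following facts are immediate.
\begin{itemize}
\item The matrix is positive definite if and only if the span is $\mathcal A$.
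\item The span of a sum contains the span of each term, and the span of a composition contains the products of elements of the spans of the factors.
\item If the coefficient of $H$ is not zero, the span contains an element with constant term $1$.
\end{itemize}

We use the classical identities
\[
 \frac x2\coth\frac x2=1+2\sum_{k\ge1}(1-\psi_k(x)),\qquad
 \psi_k(x)=\frac{4\pi^2k^2}{4\pi^2k^2+x^2}=\pi k\int_{-\infty}^\infty e^{-2\pi k|t|}e^{-\mathbf itx}dt .
\]
Since $e^{-\mathbf it\ad Z}=\langle e^{\mathbf itZ}\rangle$, the map $\mathcal E_k=\frac1N\sum_j\psi_k(\ad Z_j)$ belongs to $\mathcal C$. Its span contains all the $e^{\mathbf itZ_j}$, and hence all the $Z_j$. Furthermore $\mathcal E_k-\id$ is nilpotent, and $\mathcal L=\id+2\sum_k(\id-\mathcal E_k)$.

The map
\[
 \mathcal R=(\mathcal L+2\mathcal E_1)^{-1}=\lim_{h\to\infty}\Bigl((2h+1)\id-2\sum_{k=2}^h\mathcal E_k\Bigr)^{-1}
\]
belongs to $\mathcal C$, because each of these inverses is a convergent Neumann series with terms in $\mathcal C$. As $\mathcal R-\frac13\id$ raises the degree, $2\mathcal R\mathcal E_1$ has spectral radius $2/3$, and
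\[
 \mathcal L^{-1}\mathcal D=\sum_{k\ge0}(2\mathcal R\mathcal E_1)^k\,\mathcal R\,\mathcal D .
\]
Since $\mathcal D\in\mathcal C$, all the terms are in $\mathcal C$. Let $a$ and $a'$ be elements with constant term $1$ in the spans of $\mathcal R$ and $\mathcal D$. The span of the $k$th term contains
\[
 a'aZ_{j_1}aZ_{j_2}a\cdots Z_{j_k}a=Z_{j_1}Z_{j_2}\cdots Z_{j_k}+\mbox{longer words}
\]
for any choice of the letters. These elements, for $0\le k\le\ell$, span $\mathcal A$.
\end{proof}

The size $n$ enters through the following lemma.

\begin{lemma}\label{lem:words}
There are $\ell\ge1$ and $C_2$, depending on $N$ and $n$, with the following property. If $Z_j\in\C^{n\times n}$ and $\|Z_j\|\le\zeta$, with $0<\zeta\le1$, then for each word $w$ longer than $\ell$ there are scalars $\alpha_u$ such that
\[
 w(Z)=\sum_{|u|\le\ell}\alpha_u\,u(Z),\qquad\sum_u|\alpha_u|\le C_2^{|w|}\zeta^{|w|-\ell}.
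\]
\end{lemma}
\begin{proof}
Let $\mathcal O$ be the ring of polynomials in the entries of the $Z_j$. By Hilbert's basis theorem, the submodule of $\mathcal O^{n\times n}$ generated by all the words is generated by those of length at most some $\ell\ge1$. So for $\|Z_j\|\le1$ each word of length $\ell+1$ is a combination of shorter words with $\sum|\alpha_u|\le C_2$, where $C_2\ge1$. Appending one letter at a time and reducing again, we get $\sum|\alpha_u|\le C_2^{|w|}$ for any $w$. It remains to apply this to $Z/\zeta$.
\end{proof}

{\em Proof of Theorem {\rm\ref{thm:local}}.} Take $\ell$ from Lemma \ref{lem:words} and $r=2\ell+1$. A tuple of small spread is congruent to one near $(I,\ldots,I)$. There, by the implicit function theorem, $\sum_j\log(X^{-1/2}B_jX^{-1/2})=0$ has a solution $X$ near $I$. After a further congruence we may thus assume $B_j=e^{Z_j}$, with $\sum_jZ_j=0$ and $\|Z_j\|\le\zeta$, where $\zeta$ tends to zero with $\varepsilon$.

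In \eqref{eq:der} replace each word longer than $\ell$ by its expression from Lemma \ref{lem:words}. For small $\zeta$ the resulting series of coefficients are dominated by convergent geometric series, and each new term has at least one factor $\zeta$. So the derivative is
\[
 H\mapsto\sum_{|u|,|v|\le\ell}\tilde c_{uv}\,u(Z)^*H\,v(Z),\qquad \tilde c_{uv}=c_{uv}+O(\zeta).
\]
The derivative is Hermitian for Hermitian $H$, so we may replace $(\tilde c_{uv})$ by its Hermitian part. By Lemma \ref{lem:gram} this matrix is positive definite for small $\zeta$. The derivative then has the form $H\mapsto\sum_kS_k^*HS_k$. \endproof

\section{The closed formula}\label{sec:formula}

Given $m$ and $d$, let $r$ and $\varepsilon$ be provided by Theorem \ref{thm:local} for $N=m!$ and size $2d$. Let $\Psi$ be provided by Theorem \ref{thm:spread} for this $\varepsilon$ and size $2d$. For $\sigma\in\Gamma$ we write $A^\sigma=(A_{\sigma(1)},\ldots,A_{\sigma(m)})$.

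\bigskip

{\noindent\bf Algorithm 6.1 (Geometric mean in closed form)} Given $A\in\PP_n^m$, with $n\le d$, compute $G(A)$.
\begin{enumerate}
\item Form $B(A)=(\Ind(A^\sigma))_{\sigma\in\Gamma}$;
\item compute $G_0(A)=K_r(\Psi(B(A)))$;
\item compute $G_0(A^{-1})$ in the same way;
\item set $G(A)=G_0(A)\,\#\,G_0(A^{-1})^{-1}$.
\end{enumerate}

\bigskip

The last step is the usual device for obtaining self-duality (see \cite{alm}).

\medskip

{\em Proof of Theorem {\rm\ref{thm:main}}.} Algorithm 6.1 is a closed formula, which is defined and continuous on $\PP_n^m$ for every $n$. This gives P5.

Consider first $G_0$. Each stage is congruence invariant, so P6 holds. If the $A_i$ commute, all the components of $B(A)$ are equal to $(A_1\cdots A_m)^{1/m}$, and the later stages return this matrix, so P1 holds. A scaling of the $A_i$ multiplies all the components of $B(A)$ by $(a_1\cdots a_m)^{1/m}$, so P2 holds. All the components of $B(A)$ have determinant $(\det A_1\cdots\det A_m)^{1/m}$, and this value is preserved by each round and by $K_r$, so P9 holds. Finally, $B(A^\sigma)=B(A)^\sigma$, so P3 follows from \eqref{eq:equiv} and the symmetry of $K_r$.

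These properties pass from $G_0$ to $G$. Property P8 follows from $X\#Y=Y\#X$ and $(X\#Y)^{-1}=X^{-1}\#Y^{-1}$.

We prove P4 for size $2d$. Let $A\le A'$ and $A(t)=(1-t)A+tA'$. The components of $\Psi(B(A(t)))$ are smooth and nondecreasing in $t\in[0,1]$, so their derivatives are positive semidefinite. By Theorem \ref{thm:spread} this tuple has spread at most $\varepsilon$ for every $t$. Theorem \ref{thm:local} and the chain rule give $\frac d{dt}G_0(A(t))\ge0$. Thus $G_0$ is monotone, and so is $G$. By taking direct sums with an identity matrix, P4 holds also for all smaller sizes.

For P7 we use the standard argument which derives concavity from monotonicity in twice the size (compare \cite{hp}). Let $n\le d$, $A,A'\in\PP_n^m$, $0<t<1$, and
\[
 V=\begin{bmatrix}\sqrt t\,I&-\sqrt{1-t}\,I\\ \sqrt{1-t}\,I&\sqrt t\,I\end{bmatrix}.
\]
The leading block of $V^*(A_i\oplus A'_i)V$ is $A''_i=tA_i+(1-t)A'_i$. So for each $\eta>0$ there is $\mu$ such that $V^*(A_i\oplus A'_i)V\le(A''_i+\eta I)\oplus\mu I$ for all $i$. By P4 and P6 for size $2n$,
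\[
 V^*(G(A)\oplus G(A'))V\le G(A''+\eta I)\oplus\mu I .
\]
Comparing the leading blocks and letting $\eta\to0$, we get P7.

By P3, P7 and P1,
\[
 G(A)=\frac1N\sum_\sigma G(A^\sigma)\le G\Bigl(\frac1N\sum_\sigma A^\sigma\Bigr)=\frac1m\sum_iA_i .
\]
The other inequality in P10 follows from P8. \endproof

\medskip

The first step of Algorithm 6.1 can be changed without touching the others. In this way we get many means in closed form.

\begin{Cor}
For every $m$ and $d$, the Karcher mean on $\PP_n^m$, for $n\le d$, is a locally uniform limit of closed formulas, each of which satisfies {\rm P1--P10} for $n\le d$.
\end{Cor}
\begin{proof}
In the first step replace $\Ind(A^\sigma)$ by the inductive mean of the list $A^\sigma$ repeated $k$ times. This is still an average with properties P1 and P2, so the proof above gives a geometric mean $G^{(k)}$. By a theorem of Holbrook \cite{holbrook}, each of these inductive means tends to the Karcher mean of $A$ as $k\to\infty$. The map $K_r\circ\Psi$ is continuous and sends $(X,\ldots,X)$ to $X$, and the Karcher mean is self-dual. Hence $G^{(k)}(A)$ has the same limit. The convergence is locally uniform because the $G^{(k)}$ are nonexpansive.
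\end{proof}

\section{Conclusions}\label{sec:concl}

For matrices of bounded size, the ten properties of a geometric mean do not force a limit process or an implicit definition, whatever the number of matrices. In particular, the group theoretical obstruction found in \cite{poloni} for five or more matrices does not apply to general closed formulas. The symmetry of our formula is not assembled from that of smaller means. It is first obtained up to a uniformly small error, and then made exact by a local correction.

The bound on the size is used in both stages: in the first for the integrality argument of Proposition \ref{prop:piv} and the count of the moduli, and in the second to replace long words by short ones. We have not determined whether the dependence on the size is necessary, how short the formula can be, or whether the exponentials and logarithms in \eqref{eq:karcher} can be replaced by rational powers, which suffice for all the other steps.

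\end{document}
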